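# Short convergence proofs for sequential and asynchronous paracontractions

Claude

*Autonomous unpublished manuscript*

**Summary.** We give short proofs of the convergence theorems of Elsner, Koltracht and Neumann for finitely many continuous paracontracting operators on $\mathbb{R}^k$ with a common fixed point. In the sequential case, a small ball about an accumulation point cannot be left once it is entered. In the asynchronous case, with bounded delays, finitely many weights and a regulated choice of operators, we step backwards from a farthest accumulation point. This argument does not need a strictly convex norm. Together the two arguments show that it is enough to use each operator infinitely often. Summable perturbations of the sequential iteration are also treated.

*Mathematics Subject Classifications (2020):* 47J26, 47H09, 65F10

## 1 Introduction

This paper is concerned with the iteration

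$$(1.1)\qquad x_i=T_{j_i}(x_{i-1}),\quad i=1,2,\ldots,$$

in which $T_1,\ldots,T_n$ are paracontracting operators on $\mathbb{R}^k$, each used infinitely often, and with an asynchronous form of (1.1). Elsner, Koltracht and Neumann [5, Theorems 1 and 2] showed that these iterations converge exactly when the operators have a common fixed point. In the asynchronous case they assumed bounded delays, finitely many weights, a strictly convex norm, and bounded gaps between the uses of each operator. Their first theorem is a standard tool (see, for example, Fullmer and Morse [6] and Tam [9]). We prove both theorems from the definitions, using only the compactness of closed bounded sets and the convexity of balls.

In Sect. 2 we recall the definitions, and in Sect. 3 we give the two proofs. The sequential proof in [5] argues by contradiction. It follows a convergent subsequence forward to the first use of an operator which moves the limit, shows that the new subsequence has the same limit, and extracts a third one. Our proof of Theorem 1 replaces these constructions by the choice of one ball. The closest earlier argument known to us is that of Aharoni and Censor [1] for block projections, a method extended to continuous cutters in [3]. They also work in a small ball about an accumulation point, and they weigh the accumulated decrease of the distance to a solution against the drift out of the ball. Here no estimate is needed, because even one step with an operator which moves the centre is impossible. A ball in which all active operators fix the centre also occurs in [9, Theorem 2.2]. There it comes from the hypotheses, and convergence is deduced from [5].

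The asynchronous proof in [5] passes to a one-step method in a product space. It establishes a strict decrease property for compositions spanning two computation cycles and then applies a compactness argument to these compositions. Our proof of Theorem 2 stays in $\mathbb{R}^k$, examines a single step in the limit, and applies to every norm. The treatment of equality in that step is adapted from [5]. Tracing a maximum back through an averaging recursion is a familiar device for partially asynchronous methods, see Bertsekas and Tsitsiklis [2, Chap. 7]. The saving comes from applying it to a farthest accumulation point.

The last two sections are supplements. In Sect. 4 we remove the bound on the gaps between the uses of an operator (Theorem 3). The geometric estimate used there is of a standard type, see [2] and the averaging inequalities of Proskurnikov, Calafiore and Cao [8]. Pott [7] has studied much more general asynchronous schemes. We have not compared Theorem 3 with his results in detail and claim no priority for it. In Sect. 5 we show that the ball argument also proves the remaining theorem of [5], on an infinite pool which differs summably from a finite one.

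## 2 Paracontracting operators

Throughout, $\|\cdot\|$ is a fixed but arbitrary norm on $\mathbb{R}^k$, and balls and distances refer to it. The Euclidean norm is written $\|\cdot\|_2$.

**Definition 1.** A continuous map $T:\mathbb{R}^k\to\mathbb{R}^k$ is called *paracontracting* if

$$(2.1)\qquad \|T(z)-y\|<\|z-y\|\quad\text{whenever } T(y)=y \text{ and } T(z)\ne z .$$

In particular, such a map never increases the distance to any of its fixed points.

**Definition 2.** A sequence $\{j_i\}$ in $\{1,\ldots,n\}$ is *admissible* if it takes each of the values $1,\ldots,n$ infinitely often. It is *regulated with cycle* $\tau$ if any $\tau$ consecutive terms include all these values.

A regulated sequence is admissible. We abbreviate "common fixed point of $T_1,\ldots,T_n$" to c.f.p.

## 3 Main results

We begin with the sequential iteration.

**Theorem 1** ([5, Theorem 1]). *Suppose that $T_1,\ldots,T_n$ are paracontracting and that $\{j_i\}$ is admissible. For any $x_0\in\mathbb{R}^k$, the iterates (1.1) converge if and only if a c.f.p. exists. Their limit is then a c.f.p.*

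*Proof.* If $x_i\to x$, letting $i\to\infty$ in (1.1) through the indices with $j_i=j$ gives $T_j(x)=x$.

Conversely, let $y$ be a c.f.p. The distances $\|x_i-y\|$ do not increase. Hence $\{x_i\}$ has an accumulation point $x$, and no iterate lies in the open set

$$U=\{z:\ \|z-y\|<\|x-y\|\}.$$

By (2.1), each $T_j$ which moves $x$ sends $x$ into $U$. By continuity there is a ball $B$ about $x$ which each of these finitely many operators sends into $U$. Since $x_i\notin U$, we obtain

$$x_{i-1}\in B\quad\Longrightarrow\quad T_{j_i}(x)=x\quad\Longrightarrow\quad \|x_i-x\|\le\|x_{i-1}-x\| .$$

So once the sequence enters $B$ it stays there, and its distance from $x$ no longer increases. As $x$ is an accumulation point, it does enter $B$, and that distance tends to zero. $\square$

*Remark.* The second part of the proof uses continuity only to find $B$. For this it suffices that the functions $z\mapsto\|T_j(z)-y\|$ be upper semicontinuous for one c.f.p. $y$. It is asked in [5] whether continuity can be dropped altogether. It cannot. On $\mathbb{R}$ let $T(z)=0$ for $|z|\le1$ and $T(z)=-(z+\operatorname{sign}z)/2$ for $|z|>1$. The only fixed point is $0$ and (2.1) holds, but $x_0=2$ gives $x_i=(-1)^i(1+2^{-i})$.

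We next describe the asynchronous scheme of [5], writing $\tau$ for the integer called $T$ there. Fix $\tau\ge1$ and weights $\alpha_1=0$ and $\alpha_2,\ldots,\alpha_m\in(0,1)$. For each $i>\tau$ let integers $h_i,j_i,r_i$ be given with

$$(3.1)\qquad 1\le h_i\le m,\quad 1\le j_i\le n,\quad 1\le r_i\le\tau+1,\quad\text{and}\quad r_i=1\ \text{ if }\ h_i=1 .$$

Starting from $x_0=x_1=\cdots=x_\tau$, put

$$(3.2)\qquad x_i=\alpha_{h_i}x_{i-1}+(1-\alpha_{h_i})\,T_{j_i}(x_{i-r_i}),\quad i>\tau .$$

Since balls are convex, a closed ball centred at a fixed point of $T_{j_i}$ contains $x_i$ if it contains $x_{i-1}$ and $x_{i-r_i}$. By induction we have:

(3.3) *A closed ball centred at a c.f.p. which contains $\tau+1$ consecutive iterates contains all later ones.*

The following is [5, Theorem 2] without its hypothesis that the norm be strictly convex.

**Theorem 2.** *Suppose that $T_1,\ldots,T_n$ are paracontracting, that (3.1) holds, and that $\{j_i\}$ is regulated with cycle $\tau$. For any $x_0\in\mathbb{R}^k$, the iterates (3.2) converge if and only if a c.f.p. exists. Their limit is then a c.f.p.*

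*Proof.* If $x_i\to x$, let $i\to\infty$ in (3.2) through indices with $j_i=j$ and with $h_i$ equal to some fixed $h$. This gives $x=\alpha_hx+(1-\alpha_h)T_j(x)$, so $T_j(x)=x$.

Conversely, let $y$ be a c.f.p. By (3.3) the sequence is bounded, so its accumulation points form a nonempty compact set. Among those farthest from $y$ choose one, $x$, for which $\|x\|_2$ is largest, and put $\lambda=\|x-y\|$. Then $x$ does not lie strictly between two distinct accumulation points. Indeed, both would have to be at distance $\lambda$ from $y$, and one of them would have a larger Euclidean norm than $x$.

Let $x_i\to x$ along an infinite set of indices. Thin this set so that along it $h_i=h$ and $j_i=j$ are constant, $x_{i-1}\to u$ and $x_{i-r_i}\to v$. Then $u$ and $v$ are accumulation points, and

$$x=\alpha_hu+(1-\alpha_h)T_j(v).$$

As $\|u-y\|\le\lambda$ and $\alpha_h<1$, the triangle inequality gives $\|T_j(v)-y\|\ge\lambda\ge\|v-y\|$. Thus $T_j(v)=v$ by (2.1), and $x=\alpha_hu+(1-\alpha_h)v$. It follows that $u=v=x$, by the choice of $x$ if $\alpha_h>0$, and because $r_i=1$ if $\alpha_h=0$. So along the thinned set $x_{i-1}\to x$ and $T_{j_i}(x)=x$.

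The same step now applies to the indices $i-1$, then to $i-2$, and so on. After $\tau$ steps we have an infinite set of indices $i$ along which

$$(3.4)\qquad x_{i-s}\to x\quad(0\le s\le\tau),\qquad T_{j_{i-s}}(x)=x\quad(0\le s<\tau).$$

Since $\{j_i\}$ is regulated, the second part of (3.4) says that $x$ is a c.f.p. By the first part and (3.3), every ball about $x$ contains all but finitely many iterates. $\square$

*Remark.* For a strictly convex norm, as in [5], any accumulation point farthest from $y$ will do, and the Euclidean norm is not needed.

## 4 Asynchronous iterations with admissible indices

It is noted in [5] that the asynchronous theorem does not contain the sequential one, because it requires a regulated sequence. Combining the two proofs of Sect. 3 gives a statement which contains both.

**Theorem 3.** *Theorem 2 remains true if $\{j_i\}$ is only assumed to be admissible.*

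*Proof.* In the proof of Theorem 2, admissibility suffices for everything up to and including (3.4). Let $y$, $x$ and $\lambda$ be as there. It remains to show that $x_i\to x$.

Choose $a\in(0,1)$ with $a\le\alpha_h\le1-a$ for $2\le h\le m$. By (2.1) and continuity there is $\varepsilon>0$ such that

$$(4.1)\qquad \|T_j(z)-y\|<\lambda-\varepsilon\quad\text{whenever } T_j(x)\ne x \text{ and } \|z-x\|\le\varepsilon .$$

Let $B$ be the closed ball about $x$ of any radius $\delta$ with $0<\delta<a^{\tau+1}\varepsilon$. We claim that $T_{j_i}(x)=x$ whenever $x_{i-\tau-1},\ldots,x_{i-1}\in B$.

Suppose that this fails for some $i$, and put $e_l=\lambda+\delta-\|x_l-y\|$. By (3.3), $e_l\ge0$ for all $l\ge i-\tau-1$. By (3.2), for $l\ge i$,

$$e_l\ge\alpha_{h_l}e_{l-1}+(1-\alpha_{h_l})\bigl[\lambda+\delta-\|T_{j_l}(x_{l-r_l})-y\|\bigr].$$

For $l=i$ the bracket exceeds $\varepsilon$ by (4.1), so $e_i\ge a\varepsilon$. For $l>i$ it is at least $e_{l-r_l}\ge0$. This gives $e_l\ge ae_{l-1}$, where in the case $h_l=1$ we use $r_l=1$. Hence $e_l\ge a^{\tau+1}\varepsilon>\delta$ for $i\le l\le i+\tau$. These $\tau+1$ iterates therefore lie in a closed ball about $y$ of radius less than $\lambda$. By (3.3) so do all later ones, which is impossible since $x$ is an accumulation point. The claim follows.

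By the claim and the observation preceding (3.3), if $\tau+1$ consecutive iterates lie in $B$, so does the next. By (3.4) such a run of iterates exists, and so the sequence eventually stays in $B$. Since $\delta$ may be arbitrarily small, $x_i\to x$. $\square$

## 5 Infinite pools of operators

Following [5], call a sequence of continuous operators $S_i:\mathbb{R}^k\to\mathbb{R}^k$ *asymptotically paracontracting* if there are paracontracting $T_1,\ldots,T_n$, indices $j_i\in\{1,\ldots,n\}$ and a summable sequence $\beta_i\ge0$ such that, for all sufficiently large $i$,

$$(5.1)\qquad \|S_i(z)-T_{j_i}(z)\|\le\beta_i\max(1,\|z\|),\quad z\in\mathbb{R}^k .$$

The proof of Theorem 1 carries over once the tail of the series of errors is added to each distance. This is the usual device for quasi-Fejér sequences, see Combettes [4].

**Theorem 4** ([5, Theorem 3]). *Suppose that $\{S_i\}$ is asymptotically paracontracting. For any $x_0\in\mathbb{R}^k$, the iterates $x_i=S_i(x_{i-1})$ converge if and only if the operators $T_j$ whose indices occur infinitely often in $\{j_i\}$ have a common fixed point. The limit is then fixed by all these operators.*

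*Proof.* After discarding finitely many steps and the operators no longer used, we may assume that $\{j_i\}$ is admissible and that (5.1) holds for all $i$. Put $\eta_i=\|x_i-T_{j_i}(x_{i-1})\|$. If $x_i\to x$, then $\eta_i\to0$ by (5.1), and continuity gives $T_j(x)=x$ for each $j$.

Conversely, let $y$ be a c.f.p. and put $c_i=1+\|y\|+\|x_i-y\|$. Then $\eta_i\le\beta_ic_{i-1}$ and $c_i\le c_{i-1}+\eta_i\le(1+\beta_i)c_{i-1}$. So $\{x_i\}$ is bounded, and $\rho_i=\sum_{l>i}\eta_l$ is finite and tends to zero. For every $z$,

$$(5.2)\qquad \|x_i-z\|+\rho_i\le\|T_{j_i}(x_{i-1})-z\|+\rho_{i-1}.$$

Let $x$ be an accumulation point and $\lambda=\|x-y\|$. By (5.2) with $z=y$, the numbers $\|x_i-y\|+\rho_i$ do not increase, so none of them is less than $\lambda$.

Choose $\varepsilon>0$ as in (4.1) and put $d_i=\|x_i-x\|+\rho_i$. Suppose that $d_{i-1}<\varepsilon$. Then $T_{j_i}(x)=x$, since otherwise (4.1) and (5.2) would give $\|x_i-y\|+\rho_i<\lambda$. Hence $d_i\le d_{i-1}$, by (5.2) with $z=x$. As $\liminf d_i=0$, it follows that $d_i\to0$, and so $x_i\to x$. $\square$
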